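# ON THE NUMBER OF ITERATIONS OF COLUMN-AND-CONSTRAINT GENERATION ALGORITHMS WITH CONVEX RECOURSE VALUES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask how many iterations column-and-constraint generation can need on a given uncertainty set when its separation value function agrees with the canonical one up to a factor $\theta$. We assume that the uncertainty set is a convex body $U\subseteq\mathbb R^n$ and that the recourse value is finite, convex, and Lipschitz continuous in the uncertain parameter. Let $\eta$ be the tolerance divided by the Lipschitz constant. For small $\eta$ and $\theta\le\bar\theta<1$, the worst-case number of iterations is $\theta^{-(n+1)/2}$ times the volume of $(1-\eta)U$ in the Hilbert geometry of $U$, up to constants depending only on $n$ and $\bar\theta$. For polytopes, we obtain the exact worst case when $\eta$ lies well between $(1-\theta)^k$ and $(1-\theta)^{k-1}$: it is the number of multichains of $k$ non-empty faces. For the canonical function itself, the Hilbert volume remains an upper bound. It is attained, up to a squared logarithm, after a perturbation of $U$ of order $\eta$.

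*Key words and phrases.* Column-and-constraint generation, Two-stage robust optimization, Iteration complexity, Separation value function, Hilbert geometry, Face lattice.

## 1. INTRODUCTION

In two-stage robust optimization, a first-stage decision is evaluated against the worst scenario, and a recourse decision may be taken once that scenario is known. The problem reads

$$\min_{x\in X}\ \max_{u\in U}\ Q(x,u),\qquad Q(x,u):=\min_{y\in Y(x,u)}f(x,y,u).\tag{1}$$

The column-and-constraint generation (CCG) algorithm of Zeng and Zhao (2013) solves (1) over finitely many scenarios, which gives a decision $x$ and a lower bound $x_0$. It then adds a scenario that maximizes a *separation value function* $\Phi(x_0,x,\cdot)$. The canonical choice is $\Phi^{\rm can}(x_0,x,u):=Q(x,u)-x_0$.

Lefebvre (2026) develops a convergence theory in which $\Phi$ is a free parameter, and applies it to canonical, residual-based, and graph-distance functions. That paper contains two iteration bounds. If $\Phi$ is Lipschitz continuous in $u\in\mathbb R^n$, then $O(\varepsilon^{-n})$ iterations suffice for the tolerance $\varepsilon$. If $U$ is a polytope, $\Phi$ is quasi-convex in $u$, and only vertices are added, then $|\mathrm{ext}(U)|+1$ iterations suffice.

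Under error bounds, the three functions above agree up to constant factors, so they give equivalent guarantees at termination. They need not select the same scenarios. This raises the question that we study: *on a given set $U$, how many iterations can be needed if $\Phi$ is only known to agree with $\Phi^{\rm can}$ up to a factor $\theta$?*

We answer it when $Q(x,\cdot)$ is finite, convex, and $L$-Lipschitz. This covers, e.g., linear problems with right-hand-side uncertainty and complete recourse. Let $T(U,\theta,\eta)$ be the worst-case number of iterations for $\eta=\varepsilon/L$; see Definition 2. With the centroid of $U$ at the origin, the relevant quantity is

$$V(U,\eta):=\int_{(1-\eta)U}\frac{du}{\mathrm{vol}\big((U-u)\cap(u-U)\big)}.\tag{2}$$

Up to factors depending on $n$, this is the volume of $(1-\eta)U$ in the Hilbert geometry of $U$. Our contributions are the following.

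- (i) For $\theta\le\bar\theta<1$ and $\eta\le1/(2n+2)$, we prove that $T(U,\theta,\eta)$ has order $\theta^{-(n+1)/2}V(U,\eta)$ on every convex body. The upper bound holds for all $\theta\le1$. The lower bound is attained by linear problems with one variable per stage (Theorem 1).
- (ii) We deduce the extreme cases for fixed $\theta<1$ and $n\ge2$. Ellipsoids are the hardest sets, with order $\eta^{-(n-1)/2}$. Polytopes are the easiest, with order $\ln^n(1/\eta)$ times their number of flags (Corollaries 1 and 2).
- (iii) For a polytope and $\eta$ well between $(1-\theta)^k$ and $(1-\theta)^{k-1}$, we compute $T$ exactly. A box and a cross-polytope both need $(2k+1)^n$ iterations (Theorem 2).
- (iv) For $\theta=1$, we show that $V(U,\eta)$ is, up to a factor $\ln^2(1/\eta)$, the best bound that is stable under perturbations of $U$ of order $\eta$ (Theorem 3).

The closest results in robust optimization are the packing bounds of Mutapcic and Boyd (2009) and Lefebvre (2026). They do not assume convexity in $u$ and do not depend on the shape of $U$. Oustry and Cerulli (2025) analyze cutting planes with a relative separation gap. Their rates rely on strong convexity in $x$, whereas we assume no regularity in $x$. Lower bounds built from spherical caps appear in Zhang and Sun (2022) for dual dynamic programming.

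The exponent $(n-1)/2$ is classical in polytope approximation; see Dudley (1974), Bronshteyn and Ivanov (1975), and, for adaptive schemes, Lotov et al. (2004). Coverings by Macbeath regions and their link with Hilbert geometry are developed by Arya et al. (2017), Vernicos and Walsh (2021), and Abdelkader and Mount (2026). The sequences that we count are related to the convexified packings of Artstein et al. (2004), which Arya and Mount (2026) study in Hilbert geometry. Bounding the rounds of an algorithm by such triangular configurations also underlies the semi-ladders of Fabiański et al. (2019). We are not aware of earlier matching bounds for CCG on an arbitrary given convex body.

## 2. PRELIMINARIES

**Standing Assumption.** *The set $U\subseteq\mathbb R^n$ is compact and convex, has non-empty interior, and has its centroid at the origin.*

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $n$ and may change between occurrences. We write $B$ for the Euclidean unit ball and $\|\cdot\|_U$ for the norm with unit ball $U-U$. The Lipschitz constant of an affine function $\ell$ in this norm is $\mathrm{osc}(\ell):=\max_U\ell-\min_U\ell$.

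Let $\mathcal A$ be the set of non-zero affine functions that are nonnegative on $U$. For $\eta\in[0,1)$, we have

$$u\in(1-\eta)U\iff h(u)\ge\eta\,h(0)\ \text{ for all }h\in\mathcal A.\tag{3}$$

Since the origin is the centroid, $-U\subseteq nU$ holds, and therefore

$$h(u)\le(n+1)\,h(0)\quad\text{for all }u\in U,\ h\in\mathcal A.\tag{4}$$

For $u,v\in\mathrm{int}(U)$, we define

$$|z|_u:=\sup_{h\in\mathcal A}\frac{|h(u+z)-h(u)|}{h(u)},\qquad d(u,v):=\sup_{h\in\mathcal A}\Big|\ln\frac{h(v)}{h(u)}\Big|.$$

The unit ball of the norm $|\cdot|_u$ is $M(u):=(U-u)\cap(u-U)$, the Macbeath region of $u$ moved to the origin. The metric $d$ is within a factor two of the Hilbert metric, and its closed balls are denoted by $D(u,r)$. The definitions give

$$h(v)\le\lambda h(u)\ \text{ for all }h\in\mathcal A\quad\Longrightarrow\quad M(v)\subseteq\lambda M(u),\tag{5}$$

$$u+(1-e^{-r})M(u)\subseteq D(u,r)\subseteq u+(e^r-1)M(u).\tag{6}$$

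Let $\mu$ be the measure on $\mathrm{int}(U)$ with density $1/\mathrm{vol}(M(u))$, so that $V(U,\eta)=\mu((1-\eta)U)$. The next two lemmas are of a standard type, and we include their short proofs.

**Lemma 1.** *Let $\eta\in(0,1/2]$. The following statements are true.*

- i. *For $u\in\mathrm{int}(U)$ and $r>0$, we have $(e^{-r}(1-e^{-r}))^n\le\mu(D(u,r))\le(e^r(e^r-1))^n$.*
- ii. *We have $V(U,\eta)\ge2^{-n}$ and $V(U,\eta/2)\le3^nV(U,\eta)$.*
- iii. *The set $(1-\eta)U$ is covered by at most $C\,V(U,\eta)$ balls $D(z,1)$.*

*Proof.* By (5), $e^{-r}M(u)\subseteq M(v)\subseteq e^rM(u)$ holds for $v\in D(u,r)$. Together with (6), this gives item i.

The first part of item ii follows from $\mathrm{vol}(M(u))\le\mathrm{vol}(U)$. For the second, let $\lambda:=(1-\eta)/(1-\eta/2)\ge2/3$ and $u\in(1-\eta/2)U$. By (3), every $h\in\mathcal A$ satisfies

$$h(\lambda u)=\lambda h(u)+(1-\lambda)h(0)\le\big(\lambda+2(1-\lambda)/\eta\big)h(u)=2h(u).$$

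Hence, $M(\lambda u)\subseteq2M(u)$, and a change of variables gives $V(U,\eta)\ge(\lambda/2)^nV(U,\eta/2)$.

Finally, take a maximal set of points of $(1-\eta)U$ with pairwise distances larger than one. The balls of radius one around them cover $(1-\eta)U$. The balls of radius $1/2$ are disjoint and lie in $(1-\eta/2)U$ by (3). Items i and ii now give item iii. $\square$

**Lemma 2.** *Let $p_1,\dots,p_N$ lie in the unit ball of a norm on $\mathbb R^n$ and let $\delta\in(0,1]$. If each $p_t$, $t\ge2$, is at distance at least $\delta$ from the convex hull of its predecessors, then $N\le C\delta^{-(n+1)/2}$.*

*Proof.* By John's theorem, we may assume that the norm is Euclidean after replacing $\delta$ by $\delta/\sqrt n$. For $t\ge2$, choose a unit vector $e_t$ with $e_t^\top(p_t-p_s)\ge\delta$ for all $s<t$. The cap $\{p_t+z:z\in B,\ e_t^\top z>1-\delta\}$ does not meet $p_s+B$ for $s<t$. Thus, these caps are disjoint subsets of $2B$. Each contains the interior of a cone of height $\delta$ and base radius $\sqrt\delta$, so its volume is at least $c\delta^{(n+1)/2}$. $\square$

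We also use the universal barrier of Nesterov and Nemirovskii (1994, Theorems 2.1.1 and 2.5.1 and Proposition 2.3.2). There exist $\nu\ge1$, depending only on $n$, and a smooth convex function $F$ on $\mathrm{int}(U)$ that tends to $\infty$ at the boundary and satisfies

$$z^\top\nabla^2F(u)z\ge|z|_u^2,\qquad g_u^\top(v-u)\le\nu\tag{7}$$

for all $u\in\mathrm{int}(U)$, $v\in U$, and $z\in\mathbb R^n$, where $g_u:=\nabla F(u)$. The first inequality says that the Dikin ellipsoid lies in $U$. It implies that $F+\ln h$ is convex for every $h\in\mathcal A$. With $\psi(r):=r-1-\ln r\ge0$, the gradient inequality for $F+\ln h$ reads

$$g_u^\top(u-v)\ge F(u)-F(v)+\psi\Big(\frac{h(v)}{h(u)}\Big)\quad\text{for all }u,v\in\mathrm{int}(U),\ h\in\mathcal A.\tag{8}$$

Lastly, we recall how Hilbert volumes grow. A *flag* of a polytope is a chain containing one face of each dimension $0,\dots,n$. We denote the number of flags by $\varphi(U)$.

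**Lemma 3** (Vernicos 2013; Vernicos and Walsh 2021, Theorem 4 with its proof, and Lemmas 9 and 23). *For $\eta\in(0,1/2]$, the ratio $V(U,\eta)/\ln^n(1/\eta)$ is at least $c$. If $U$ is a polytope, it lies between $c\,\varphi(U)$ and $C\varphi(U)$ for all sufficiently small $\eta$. Otherwise, it tends to $\infty$ as $\eta\to0$.*

These results are stated there for the Busemann and Holmes–Thompson volumes. Both agree with $\mu$ up to factors depending on $n$, because the unit ball of the Hilbert norm at $u$ lies between $M(u)$ and $2M(u)$.

## 3. THE CCG ALGORITHM AND CALIBRATED SEPARATION

We consider the algorithm in the form given by Lefebvre (2026).

**Algorithm 1** (CCG). Given a non-empty finite set $U^1\subseteq U$ and $\varepsilon>0$, do the following for $t=1,2,\dots$

1. Solve the master problem $\min_{x\in X}\max_{u\in U^t}Q(x,u)$. Let $x^t$ be a solution and $x_0^t$ its value.
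2. Solve the separation problem $\max_{u\in U}\Phi(x_0^t,x^t,u)$. Let $u^t$ be a solution and $v^t$ its value.
3. If $v^t\le\varepsilon$, return $(x_0^t,x^t)$. Otherwise, set $U^{t+1}:=U^t\cup\{u^t\}$.

**A3.1.** *The following statements hold.*

- i. *$Q$ is finite on $X\times U$, and all master and separation problems have solutions.*
- ii. *For all $x\in X$, $Q(x,\cdot)$ is convex on $U$ and $L$-Lipschitz with respect to $\|\cdot\|_U$.*

If $Q(x,\cdot)$ has the Euclidean Lipschitz constant $L_2$, one may take $L=L_2\,\mathrm{diam}(U)$.

**Definition 1** (Calibration). *Let $\theta\in(0,1]$. A function $\Phi:\mathbb R\times X\times U\to\mathbb R$ is $\theta$-calibrated if*

$$\theta\,[\Phi]^+\le[\Phi^{\rm can}]^+\le[\Phi]^+.$$

The second inequality ensures that the returned decision is $\varepsilon$-optimal. The case $\theta=1$ is the algorithm with canonical separation.

**Example 1.** Let $Y(x,u)$ be non-empty and compact, and let $f$ be $L_f$-Lipschitz in $y$. For every $y$, we then have

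$$[\Phi^{\rm can}(x_0,x,u)]^+\le[f(x,y,u)-x_0]^++L_f\,\mathrm{dist}(y,Y(x,u)).$$

The $\ell_1$-residual and graph-distance functions of Lefebvre (2026) both have the form

$$\tilde\Phi(x_0,x,u)=\inf_y\ [f(x,y,u)-x_0]^++r(x,y,u),$$

where $r\ge0$ vanishes if $y\in Y(x,u)$. In the first case, $r$ is the total constraint violation. In the second, it is a multiple of the distance to the graph of $Y$. Suppose that an error bound $\mathrm{dist}(y,Y(x,u))\le H\,r(x,y,u)$ holds, and let $\theta:=1/\max\{1,L_fH\}$. Then $\tilde\Phi\le[\Phi^{\rm can}]^+\le\tilde\Phi/\theta$, so $\tilde\Phi/\theta$ is $\theta$-calibrated.

**Definition 2** (Worst-case number of iterations). *We denote by $T(U,\theta,\eta)$ the supremum of the number of iterations of Algorithm 1, the last one included. It is taken over all problems with uncertainty set $U$ and all $\theta$-calibrated functions that satisfy A3.1 with $\varepsilon/L=\eta$, over all initial sets, and over all choices among optimal solutions.*

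### 3.1. Reduction to Ladders

We now express $T$ through the geometry of $U$ alone.

**Definition 3** (Ladder). *A $(\theta,\eta)$-ladder of length $N+1$ is a sequence $u_0,\dots,u_N\in U$ together with affine functions $\ell_1,\dots,\ell_N$ such that, for $1\le t\le N$,*

$$\max_U\ell_t\le1,\qquad\ell_t(u_t)\ge\theta,\qquad\mathrm{osc}(\ell_t)<1/\eta,\qquad\ell_t(u_s)\le0\ \text{ for all }s<t.$$

*It is strict if the last inequalities are strict.*

Neither ladders nor $T$ are affected by an affine change of coordinates, so they make sense for bodies that are not centered.

**Proposition 1.** *If every $(\theta,\eta)$-ladder has length at most $\Lambda$, then $T(U,\theta,\eta)\le\Lambda$.*

*Proof.* Suppose that the algorithm does not stop in iterations $1,\dots,N$. Choose $u_0\in U^1$, and let $u_t:=u^t$ and $G_t:=\Phi^{\rm can}(x_0^t,x^t,\cdot)$. Since $v^t>\varepsilon$, calibration and the master problem give

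$$G_t\le v^t\text{ on }U,\qquad G_t(u_t)\ge\theta v^t,\qquad G_t(u_s)\le0\text{ for }s<t.\tag{9}$$

The function $v\mapsto\min_{u\in U}G_t(u)+L\|v-u\|_U$ is a convex $L$-Lipschitz extension of $G_t$ to $\mathbb R^n$. Hence, $G_t$ has an $L$-Lipschitz affine minorant that is exact at $u_t$. Dividing it by $v^t$ gives a function $\ell_t$ as in Definition 3, because $L/v^t<1/\eta$. Thus, $N+1\le\Lambda$. $\square$

Conversely, every strict ladder is a run of the algorithm.

**Proposition 2.** *Let $u_0,\dots,u_N$ be a strict $(\theta,\eta)$-ladder. Then $T(U,\theta,\eta)\ge N+1$. This is witnessed by a continuous $\Phi$ and a linear problem with one variable per stage, right-hand-side uncertainty, and complete recourse. In iterations $1,\dots,N$, the pair $(x_0^t,x^t)$ is unique. So is $u^t$ if $\theta<1$ or if each $\ell_t$ has a unique maximizer on $U$.*

*Proof.* We may assume that $N\ge1$. Let $\theta_t:=\ell_t(u_t)$. If $\theta<1$, we may also assume that $\theta_t>\theta$, by replacing $\ell_t$ with $(1-\sigma)\ell_t+\sigma$ for a small $\sigma>0$.

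*The problem.* Choose $b_1>\dots>b_N>\varepsilon$ so close to $\varepsilon$ that $b_t\,\mathrm{osc}(\ell_t)\le L$ and $(1-\theta)b_1<b_N$. Then choose $K\ge2/\theta$ so large that $\ell_t(u_s)\le-2/K$ for $s<t$ and $(1+2/K)b_{t+1}<b_t$ for $t<N$. Set $z_1:=0$ and $z_{t+1}:=z_t+\theta_tK^t$, so that $z_t/K^t\le2/K$. Define $q_0:=0$ and

$$q_j(x,u):=b_j\Big(\ell_j(u)-\frac{x-z_j}{K^j}\Big),\qquad j=1,\dots,N.$$

With $0<\omega<b_N/K^N$, let $X:=[0,z_{N+1}]$, $f(x,y,u):=\omega x+y$, and

$$Y(x,u):=\{y\in\mathbb R:\ q_j(x,u)\le y\le2b_1,\ j=0,\dots,N\}.$$

Since $q_j\le2b_1$ on $X\times U$, the recourse is complete and $Q=\omega x+\max_jq_j$. Thus, A3.1 holds for every continuous $\Phi$. We start from $U^1=\{u_0\}$.

*The master problem.* Suppose that $U^t=\{u_0,\dots,u_{t-1}\}$ with $t\le N$, and consider the terms $q_j$ on $X\times U^t$.

- If $j\ge t$, then $q_j\le b_j(-2/K+z_j/K^j)\le0$.
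- If $j=t-1\ge1$, the maximum of $q_j(x,\cdot)$ over $U^t$ is $b_{t-1}(z_t-x)/K^{t-1}$.
- If $1\le j<t-1$, then $z_t-z_j\ge\theta K^{t-1}\ge K^j$, so $q_j\le0$ for $x\ge z_t$.

The master objective therefore equals $\omega x$ for $x\ge z_t$. By the choice of $\omega$, it exceeds $\omega z_t$ for $x<z_t$. Hence, $(x_0^t,x^t)=(\omega z_t,z_t)$.

*The separation problem.* Let $G_t:=\Phi^{\rm can}(\omega z_t,z_t,\cdot)=\max_jq_j(z_t,\cdot)$. The term $j=t$ equals $b_t\ell_t$. The terms $j>t$ are at most $(1+2/K)b_j<b_t$, and the terms $j<t$ are at most $(1-\theta)b_1<b_t$. Thus, $0\le G_t\le b_t$ on $U$ and $G_t(u_t)\ge\theta_tb_t$.

If $\theta=1$, take $\Phi=\Phi^{\rm can}$. The maximizers of $G_t$ are those of $\ell_t$. They include $u_t$, and the optimal value is $b_t>\varepsilon$.

If $\theta<1$, let $v_t:=G_t(u_t)/\theta>b_t$ and

$$\rho_t(u):=v_t-(v_t-b_t)\|u-u_t\|_U,\qquad w_t:=\frac{\rho_t}{\max\{\theta\rho_t,G_t\}}.$$

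On $U$, we have $\rho_t\ge b_t\ge G_t$, so $w_t$ is continuous with values in $[1,1/\theta]$. Let $w(x,u)$ be the piecewise linear interpolation in $x$ of $w(z_t,\cdot)=w_t$ and $w(z_{N+1},\cdot)=1$. Then $\Phi:=w\,\Phi^{\rm can}$ is continuous and $\theta$-calibrated. At iteration $t$, it equals $\min\{G_t/\theta,\rho_t\}$. The unique maximizer of this function is $u_t$, with value $v_t>\varepsilon$.

By induction, the algorithm adds $u_1,\dots,u_N$ and enters iteration $N+1$. $\square$

**Remark 1.** The proof of Proposition 1 uses only (9). All our bounds therefore also describe canonical separation with a relative gap $1-\theta$, where a solver returns a scenario $u^t$ and an upper bound $v^t$ with $G_t(u^t)\ge\theta v^t$. The runs in Proposition 2 are of this kind too. Likewise, suppose that $\Phi(x_0,x,\cdot)$ is itself convex and $L$-Lipschitz, and that $\Phi\le0$ whenever $Q\le x_0$. Taking $G_t=\Phi(x_0^t,x^t,\cdot)$ shows that the upper bounds for $\theta=1$ apply to $\Phi$.

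**Remark 2.** The problem in Proposition 2 depends on $\eta$, has $N+2$ recourse constraints, and involves numbers of order $K^N$. This is allowed because $T$ measures the influence of $U$ alone. Further assumptions on the dependence of $Q$ on $x$ may give smaller bounds.

## 4. GENERAL UNCERTAINTY SETS

We now state the main theorem.

**Theorem 1.** *Let $0<\eta\le1/(2n+2)$ and $\theta\in(0,1]$. Then every $(\theta,\eta)$-ladder has length at most $C\theta^{-(n+1)/2}V(U,\eta)$, and hence*

$$T(U,\theta,\eta)\le C\,\theta^{-(n+1)/2}\,V(U,\eta).$$

*Moreover, for every $\bar\theta\in(0,1)$, there exists $\bar c>0$, depending only on $n$ and $\bar\theta$, such that*

$$T(U,\theta,\eta)\ge\bar c\,\theta^{-(n+1)/2}\,V(U,\eta)\qquad\text{if }\theta\le\bar\theta.$$

*Proof. The upper bound.* Given a ladder, let $p_t:=(1-\eta)u_t$ and, for $t\ge1$, let $h_t:=1-\ell_t\in\mathcal A$. We have

$$h_t(p_t)=h_t(u_t)+\eta\,\big(h_t(0)-h_t(u_t)\big)<2.$$

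Every $q\in\mathrm{conv}\{p_s:s<t\}$ satisfies $h_t(q)-h_t(p_t)\ge(1-\eta)\theta\ge\theta/2$. Thus, $|q-p_t|_{p_t}\ge\theta/4$.

Consider the points $p_t$ that lie in one ball $D(z,1)$. By (6), they lie in $z+2M(z)$. By (5), each is at $|\cdot|_z$-distance at least $\theta/(4e)$ from the convex hull of its predecessors. Lemma 2 shows that there are at most $C\theta^{-(n+1)/2}$ of them. Lemma 1.iii and Proposition 1 conclude this part.

*The lower bound.* Here, constants may also depend on $\bar\theta$. We order scenarios by their barrier value and use tangents of the barrier as the functions $\ell_t$. Let

$$\eta':=(n+1)\eta\le\tfrac12,\qquad\delta:=\frac{2\nu\theta}{1-\theta}\le\bar\delta:=\frac{2\nu\bar\theta}{1-\bar\theta}.$$

Let $u^*$ minimize $F$, and define the compact set

$$A:=\{u\in(1-\eta')U:\ d(u^*,u)\ge1/6\}.$$

Lemma 1.i gives $\mu(D(u^*,1/6))\le4^{-n}$. By Lemma 1.ii, it follows that

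$$\mu(A)\ge V(U,\eta')/2\ge c\,V(U,\eta).\tag{10}$$

First, we show that $s(u):=\max\{g_u^\top z:z\in M(u)\}$ is at least $c$ on $A$. Let $\rho:=|u^*-u|_u$. By (6), we have $\rho\ge1-e^{-1/6}$. Apply (8) with $v=u^*$, use $\psi(r)\ge\psi(1+|r-1|)$, and take the supremum over $h$. This gives

$$s(u)\,\rho\ge g_u^\top(u-u^*)\ge\psi(1+\rho).$$

Since $\psi(1+\rho)/\rho$ is increasing in $\rho$, the claim follows.

Second, for $u\in A$, we bound the measure of

$$R(u):=\{v\in\mathrm{int}(U):\ F(v)\le F(u),\ g_u^\top(u-v)<\delta\}.$$

Let $v\in R(u)$. By (8), we have $0\le g_u^\top(u-v)<\delta$ and $\psi(h(v)/h(u))<\delta$ for all $h\in\mathcal A$. Choose $\beta>1$ such that $\{\psi\le\bar\delta\}\subseteq[1/\beta,\beta]$. On this interval, $\psi(r)\ge(r-1)^2/(2\beta^2)$ holds. Together with (5), this yields

$$|v-u|_u\le r_\delta:=\beta\sqrt{2\delta},\qquad\mathrm{vol}(M(v))\ge\beta^{-n}\,\mathrm{vol}(M(u)).$$

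Thus, $u-R(u)$ lies in the slab $\{0\le g_u^\top z\le\delta\}$ of the symmetric body $r_\delta M(u)$. By Brunn's theorem, the central section of this body is the largest among those parallel to the slab. The body also contains two cones over this section, with apexes at the levels $\pm r_\delta s(u)$. Hence, the slab contains at most the fraction $n\delta/(2r_\delta s(u))$ of its volume, and

$$\mu(R(u))\le\beta^nr_\delta^n\,\frac{n\delta}{2r_\delta s(u)}\le C\theta^{(n+1)/2}.\tag{11}$$

Third, we select points greedily. Let $A_1:=A$. As long as the compact set $A_i$ is non-empty, let $w_i$ maximize $F$ on it, and set

$$A_{i+1}:=\{v\in A_i:\ g_{w_i}^\top(w_i-v)\ge\delta\}.$$

Then $A_i\setminus A_{i+1}\subseteq R(w_i)$. By (10) and (11), we obtain points $w_1,\dots,w_m$ with $m\ge c\,\theta^{-(n+1)/2}V(U,\eta)$. To $w_i$, we attach the function

$$\ell(v):=\theta+\frac{1-\theta}{\nu}\,g_{w_i}^\top(v-w_i).$$

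It satisfies $\ell(w_i)=\theta$ and $\ell(w_j)\le-\theta$ for $j>i$. By (7), $\ell\le1$ holds on $U$. Applying (4) and (3) to $h=1-\ell$ gives

$$\mathrm{osc}(\ell)\le(n+1)h(0)\le(n+1)\,\frac{h(w_i)}{\eta'}=\frac{1-\theta}{\eta}.$$

Hence, $w_m,\dots,w_1$ is a strict $(\theta,\eta)$-ladder, and Proposition 2 applies. $\square$

We next identify the hardest sets. The bound on $V$ in the following proof is known in other forms (Tholozan 2017; Abdelkader and Mount 2026). We derive it from the ladders to make the uniformity of the constant evident.

**Corollary 1.** *Let $n\ge2$, $0<\eta\le1/(2n+2)$, and $\theta\in(0,1]$. Then*

$$T(U,\theta,\eta)\le C\,\theta^{-(n+1)/2}\,\eta^{-(n-1)/2}.$$

*If $U$ is an ellipsoid, the reverse inequality holds with $c$ in place of $C$.*

*Proof.* For the upper bound, we show that $V(U,\eta)\le C\eta^{-(n-1)/2}$. By Theorem 1 and Proposition 1, it suffices to bound the length of a $(1/2,\eta)$-ladder by this quantity. By John's theorem, we may assume that $\frac1{4n}B\subseteq U\subseteq\frac14B$.

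Let $\beta_t:=1/\|\nabla\ell_t\|_2$ and $e_t:=\beta_t\nabla\ell_t$. The ladder conditions give $\eta/(2n)<\beta_t\le1$ as well as

$$e_t^\top(u_t-u_s)\ge\beta_t/2\ \text{ for }s<t,\qquad e_t^\top(v-u_t)\le\beta_t/2\ \text{ for }v\in U.$$

As in Lemma 2, the caps $\{u_t+z:z\in B,\ e_t^\top z>1-\beta_t/2\}$ are disjoint and have volume at least $c\beta_t^{(n+1)/2}$. They lie in $W:=U+B$. A point $p$ of the $t$-th cap satisfies $p+\beta_te_t\notin W$. Since $B\subseteq W$, this implies $p\notin(1-\beta_t)W$.

For $\beta\le1$, the set $W\setminus(1-\beta)W$ has volume at most $C\beta$. Thus, at most $C\beta^{-(n-1)/2}$ indices satisfy $\beta_t\in(\beta/2,\beta]$. Summing over dyadic values of $\beta$ proves the bound.

Now let $U=B$. Choose at least $c\eta^{-(n-1)/2}$ unit vectors $u_t$ with pairwise distances larger than $\sqrt{6\eta}$. With $\ell_t(v):=1-(1-u_t^\top v)/(3\eta)$, they form a strict $(1,\eta)$-ladder. Since $T$ is nonincreasing in $\theta$, this proves the claim for $\theta\ge1/2$. By the upper bound of Theorem 1, it also gives $V(B,\eta)\ge c\eta^{-(n-1)/2}$. The lower bound of Theorem 1 then covers $\theta\le1/2$. $\square$

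The easiest sets are obtained by combining Theorem 1 with Lemma 3.

**Corollary 2.** *Let $\theta\le\bar\theta<1$ and $0<\eta\le1/(2n+2)$. With constants depending only on $n$ and $\bar\theta$, the following statements are true.*

- i. *For every $U$, we have $T(U,\theta,\eta)\ge c\,\theta^{-(n+1)/2}\ln^n(1/\eta)$.*
- ii. *If $U$ is a polytope, then $T(U,\theta,\eta)$ has order $\theta^{-(n+1)/2}\varphi(U)\ln^n(1/\eta)$ for all sufficiently small $\eta$.*
- iii. *If $U$ is not a polytope, then $T(U,\theta,\eta)/\ln^n(1/\eta)\to\infty$ as $\eta\to0$.*

In particular, no bound independent of the tolerance survives an arbitrarily small loss of calibration, even on a simplex.

**Example 2.** Formula (2) gives $V(U_1\times U_2,\eta)=V(U_1,\eta)\,V(U_2,\eta)$. Let $U\subseteq\mathbb R^n$ be the product of $j$ intervals and $r$ ellipsoids of dimension at least two. For fixed $\theta<1$, the worst-case number of iterations then has order $\eta^{-(n-j-r)/2}\ln^j(1/\eta)$.

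## 5. POLYHEDRAL UNCERTAINTY SETS

The lower bound of Theorem 1 is not uniform as $\theta\to1$. For polytopes, we can count iterations exactly in this regime. Let $Z_U(k)$ be the number of *multichains* $G_1\subseteq\dots\subseteq G_k$ of non-empty faces of $U$, where $U$ counts as a face. Up to a shift of its argument, this is the zeta polynomial of the poset of these faces; see Stanley (2012).

**Theorem 2.** *Let $U$ be a polytope and let $k\ge1$ be an integer. There exists $C_0\ge1$, depending only on $U$ and $k$, with the following property. If $\gamma\in[0,1)$ and $\eta>0$ satisfy*

$$C_0\,\gamma^k\le\eta\le\gamma^{k-1}/C_0,\tag{12}$$

*where $0^0:=1$, then $T(U,1-\gamma,\eta)=Z_U(k)$.*

*Proof.* Write $U=\{u:\sigma_i(u)\ge0,\ i\in I\}$, with one affine function per facet and $\max_U\sigma_i=1$. Choose a point $p(G)$ in the relative interior of each non-empty face $G$. Let $m\in(0,1]$ be the smallest positive value among the numbers $\sigma_i(p(G))$. Note that (12) implies $\eta\le1$ and $\gamma\le C_0^{-2}$.

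*The lower bound.* Let $\delta:=1$ if $k=1$, and $\delta:=m\gamma/(2k|I|)$ otherwise. To a multichain, we associate the point

$$u:=\frac{\sum_{j=1}^k\delta^{j-1}p(G_j)}{\sum_{j=1}^k\delta^{j-1}}$$

and the vector $a\in\{0,\dots,k\}^I$ for which $\sigma_i$ vanishes on $G_j$ exactly when $j\le a_i$. This vector determines the multichain. We have $\sigma_i(u)=0$ if $a_i=k$, and

$$(m/k)\,\delta^{a_i}\le\sigma_i(u)\le\delta^{a_i}\quad\text{if }a_i<k.$$

We attach to $u$ the function $\ell:=1-h$, where

$$h:=\frac{2k}{m}\sum_{i:\,a_i\ge1}\delta^{1-a_i}\sigma_i.$$

Then $h\ge0$ on $U$. Moreover, $h(u)=0$ if $k=1$, and $h(u)\le2k|I|\delta/m=\gamma$ otherwise. By (12), $\mathrm{osc}(h)\le2k|I|\delta^{1-k}/m<1/\eta$ holds if $C_0$ is large enough.

Order the multichains by nondecreasing $\sum_ia_i$. If $(u',a')$ precedes $(u,a)$, then $a_i'<a_i$ for some $i$, and so $h(u')\ge2\delta^{1-a_i+a_i'}\ge2$. We have built a strict $(1-\gamma,\eta)$-ladder of length $Z_U(k)$, and Proposition 2 applies.

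*The upper bound.* We may assume that $\gamma>0$. Indeed, $\gamma=0$ forces $k=1$, and a $(1,\eta)$-ladder is also a $(1-\eta/C_0,\eta)$-ladder. Suppose, for contradiction, that there is a ladder $u_0,\dots,u_N$ with $N=Z_U(k)$.

First, we show that for all $s<t$ there exists $i\in I$ with

$$\sigma_i(u_s)>m\eta/8\qquad\text{and}\qquad\sigma_i(u_t)\le2\gamma\,\sigma_i(u_s).\tag{13}$$

By the Farkas lemma, $h:=1-\ell_t$ equals $\lambda_0+\sum_i\lambda_i\sigma_i$ with nonnegative coefficients. From $h(p(U))\le\gamma+1/\eta\le2/\eta$, we get $\sum_{i\in I}\lambda_i\le2/(m\eta)$. If (13) fails for every $i$, then $\sigma_i(u_s)\le m\eta/8+\sigma_i(u_t)/(2\gamma)$ for every $i$. Since $2\gamma\le1$, this leads to the contradiction

$$1\le h(u_s)\le\frac14+\frac{h(u_t)}{2\gamma}\le\frac34.$$

Second, we choose thresholds that stay away from the numbers $\sigma_i(u_t)$. There are at most $J:=|I|(N+1)$ such numbers. Let $H:=|I|/m>1$. For any $\tau>0$, one of the $J+1$ intervals $(H^a\tau,H^{a+1}\tau]$, $a=0,\dots,J$, contains none of them. Starting from $\tau_0:=1$, we can thus choose

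$$\tau_j\in[2\gamma\tau_{j-1},\ 2\gamma H^J\tau_{j-1}],\qquad j=1,\dots,k,$$

such that no $\sigma_i(u_t)$ lies in $(\tau_j,H\tau_j]$. If $C_0$ is large enough, the thresholds decrease, $H\tau_1<1$, and $\tau_k\le(2\gamma H^J)^k\le m\eta/8$.

Third, we assign a multichain to each $u_t$. For $j=1,\dots,k$, let

$$I_j^t:=\{i\in I:\sigma_i(u_t)\le\tau_j\},\qquad G_j^t:=\{v\in U:\sigma_i(v)=0\text{ for all }i\in I_j^t\}.$$

Then $G_1^t\subseteq\dots\subseteq G_k^t$. Write $u_t$ as a convex combination of vertices. Every vertex $v\notin G_j^t$ satisfies $\sum_{i\in I_j^t}\sigma_i(v)\ge m$. These vertices therefore have total weight at most $H\tau_j<1$, so $G_j^t$ is non-empty. Moreover, if $\sigma_i$ vanishes on $G_j^t$, then $\sigma_i(u_t)\le H\tau_j$, and hence $\sigma_i(u_t)\le\tau_j$. Thus, $I_j^t$ consists of all $i$ for which $\sigma_i$ vanishes on $G_j^t$, and the face $G_j^t$ determines $I_j^t$.

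Finally, let $s<t$ and take $i$ as in (13). Then $\sigma_i(u_s)\in(\tau_j,\tau_{j-1}]$ for some $j\in\{1,\dots,k\}$, and $\sigma_i(u_t)\le2\gamma\tau_{j-1}\le\tau_j$. Hence, $i\in I_j^t\setminus I_j^s$ and $G_j^t\ne G_j^s$. We have found $Z_U(k)+1$ distinct multichains, which is impossible. Proposition 1 completes the proof. $\square$

**Example 3.** Counting multichains gives the values in Table 1. For the simplex, each vertex enters the multichain at one of $k$ positions or never, and at least one vertex enters at the first position. For the box, the count is multiplicative over the coordinates.

The cross-polytope has the same count as the box because $Z_U$ is invariant under polarity. Indeed, $Z_U(k)$ is the number of multichains of $k$ elements in the full face lattice, empty face included, minus the number with $k-1$ elements. Both numbers are unchanged when the order is reversed.

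TABLE 1. Exact worst-case number of iterations under (12).

| $U$ | Vertices | $k=1$ | General $k$ |
|---|---|---|---|
| Simplex | $n+1$ | $2^{n+1}-1$ | $(k+1)^{n+1}-k^{n+1}$ |
| Box | $2^n$ | $3^n$ | $(2k+1)^n$ |
| Cross-polytope | $2n$ | $3^n$ | $(2k+1)^n$ |

The polynomial $Z_U$ has degree $n$ and leading coefficient $\varphi(U)/n!$. Since $k$ is about $\ln\eta/\ln\gamma$, this is consistent with Corollary 2.ii.

## 6. THE CANONICAL SEPARATION VALUE FUNCTION

We now turn to $\theta=1$. By Theorem 1, $T(U,1,\eta)\le C\,V(U,\eta)$, and Corollary 1 shows that this is sharp for ellipsoids. It is not sharp for polytopes. By Theorem 2 with $\gamma=0$, $T(U,1,\eta)$ equals the number of non-empty faces for all small $\eta$. Without a rule that selects vertices, the vertex count in Lefebvre (2026, Theorem 5) must therefore be replaced by the face count.

The next theorem shows that any large improvement over $V(U,\eta)$ depends on features of $U$ at the scale of the tolerance.

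**Theorem 3.** *There exist $\kappa\ge1$ and $\eta_0>0$, depending only on $n$, such that, for all $\eta\in(0,\eta_0]$,*

$$c\,\frac{V(U,\eta)}{\ln^2(1/\eta)}\ \le\ \sup_{U'}\,T(U',1,\eta)\ \le\ C\,V(U,\eta),$$

*where $U'$ ranges over all convex bodies with $(1-\kappa\eta)U\subseteq U'\subseteq U$. The lower bound is attained by a run in which every added scenario is the unique worst case.*

*Proof.* Let $\eta':=2(n+1)\nu\eta$, and define $\kappa$ by $\kappa\eta=(2\nu+4)\eta'$. We take $\eta_0$ so small that $\kappa\eta\le1/2$ and $\psi(1/\eta')-n\nu\ge1/(2\eta')$ for all $\eta\le\eta_0$.

*The upper bound.* Let $\ell_t$ belong to a $(1,\eta)$-ladder in $U'$, and let $h:=1-\ell_t$. Then $0\le h<1/\eta$ on $U'$. For $v\in U$, the inequality $h((1-\kappa\eta)v)\ge0$ gives $h(v)\ge-2\kappa\eta\,h(0)\ge-2\kappa$. The oscillation of $\ell_t$ on $U$ is less than $2/\eta$. Thus, the functions $\ell_t/(1+2\kappa)$ define a $(1/(1+2\kappa),\eta)$-ladder in $U$. Theorem 1 and Proposition 1 give the bound.

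*The lower bound.* Let $S$ be a maximal subset of $(1-\eta')\partial U$ with pairwise distances $d>4$. We first bound $|S|$ from below.

Write $p\in(1-\eta')U$ as $p=(1-\lambda)v$ with $v\in\partial U$ and $\lambda\in[\eta',1]$. Choose $\lambda'=2^j\eta'$ with $\lambda'\le\lambda<2\lambda'$, and let $p':=(1-\lambda')v$. Every $h\in\mathcal A$ satisfies $h(p)\le2h(p')$. By (4), it also satisfies

$$h(p')\le h(v)+\lambda'h(0)\le(n+2)\,h(p).$$

Hence, $d(p,p')\le\ln(n+2)$. For $\tau\in[0,1]$, the identity $h(\tau u)=\tau h(u)+(1-\tau)h(0)$ shows that $u\mapsto\tau u$ does not increase $d$. Thus, $p'$ is within distance $4$ of $\tau S$ for $\tau=(1-\lambda')/(1-\eta')$. At most $1+\log_2(1/\eta')$ values of $\tau$ occur, so Lemma 1 gives

$$|S|\ge c\,V(U,\eta)/\ln(1/\eta).$$

Next, we bound $F$ on $(1-\eta')U$. For $v\in U$, (7) shows that the derivative of $s\mapsto F(sv)$ is at most $\nu/(1-s)$. Convexity, (7), and $-U\subseteq nU$ give a lower bound. Together, they yield

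$$-n\nu\le F(u)-F(0)\le\nu\ln(1/\eta')\qquad\text{for }u\in(1-\eta')U.$$

Hence, $F$ varies by at most one on some $S'\subseteq S$ with $|S'|\ge c\,V(U,\eta)/\ln^2(1/\eta)$. We define

$$U':=\mathrm{conv}\big(S'\cup(1-\kappa\eta)U\big).$$

Fix $u\in S'$ and let $h_u(v):=\nu+g_u^\top(u-v)$, which belongs to $\mathcal A$ by (7). We claim that $h_u\ge\nu+2$ on $S'\setminus\{u\}$ and on $(1-\kappa\eta)U$.

On the first set, this follows from (8), since $\psi(r)>3$ whenever $|\ln r|>4$. For the second, apply (8) with $v=0$ and a function $h\in\mathcal A$ that vanishes at $u/(1-\eta')$. This gives

$$h_u(0)\ge\psi(1/\eta')-n\nu\ge\frac1{2\eta'}.$$

By (3), we obtain $h_u\ge\kappa\eta\,h_u(0)\ge\nu+2$ on $(1-\kappa\eta)U$, as claimed.

Therefore, $\ell_u:=\nu+1-h_u$ has the unique maximizer $u$ on $U'$, with value one, and is at most $-1$ on $S'\setminus\{u\}$. By (3) and (4), its oscillation is at most $(n+1)\nu/\eta'<1/\eta$. In any order, $S'$ is thus a strict $(1,\eta)$-ladder in $U'$, and Proposition 2 applies. $\square$

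**Remark 3.** We do not determine the order of $T(U,1,\eta)$ for every fixed body $U$. In view of Theorem 2 and Lemma 3, a natural guess is $T(U,1,\eta)\ge c\,V(U,\eta)/\ln^n(1/\eta)$. For polytopes, this would bound the number of flags by $C$ times the number of faces. Whether such a bound holds in every dimension is a question of Bárány; see Bondarenko and Poliakova (2026) for recent progress.

## 7. CONCLUSION

For recourse values that are convex and Lipschitz continuous in the uncertainty, we related the worst-case number of CCG iterations to the shape of the uncertainty set. When the separation value function is calibrated with a factor bounded away from one, the relevant quantity is a Hilbert volume. On polytopes with nearly exact separation, it is a number of multichains of faces in the ranges (12). Separation value functions with equivalent stopping guarantees can thus behave differently: on a polytope, the canonical one needs a bounded number of iterations, while an equivalent one can need of order $\ln^n(1/\eta)$.

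Two questions remain open. One is the order of the canonical worst case on each fixed non-polyhedral body. The other is the dependence of our constants on the dimension.

## REFERENCES

- Abdelkader, A. and D. M. Mount (2026). *Convex Approximation and the Hilbert Geometry*. arXiv:2607.28885.
- Artstein, S., V. Milman, S. Szarek, and N. Tomczak-Jaegermann (2004). "On convexified packing and entropy duality." In: *Geometric and Functional Analysis* 14.
- Arya, S., G. D. da Fonseca, and D. M. Mount (2017). "On the combinatorial complexity of approximating polytopes." In: *Discrete & Computational Geometry* 58.4, pp. 849–870.
- Arya, S. and D. M. Mount (2026). *Duality Bounds for Convexified Packing in Hilbert Geometry*. arXiv:2608.05533.
- Bondarenko, A. and D. Poliakova (2026). *Flags, faces and Kalai's $3^d$ conjecture*. arXiv:2612.40105.
- Bronshteyn, E. M. and L. D. Ivanov (1975). "The approximation of convex sets by polyhedra." In: *Siberian Mathematical Journal* 16, pp. 852–853.
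- Dudley, R. M. (1974). "Metric entropy of some classes of sets with differentiable boundaries." In: *Journal of Approximation Theory* 10.3, pp. 227–236.
- Fabiański, G., M. Pilipczuk, S. Siebertz, and S. Toruńczyk (2019). "Progressive algorithms for domination and independence." In: *Proceedings of STACS 2019*.
- Lefebvre, H. (2026). *On the Convergence of Column-and-Constraint Generation Algorithms in Two-Stage Robust Optimization*. Preprint, September 23, 2026.
- Lotov, A. V., V. A. Bushenkov, and G. K. Kamenev (2004). *Interactive Decision Maps: Approximation and Visualization of Pareto Frontier*. Kluwer.
- Mutapcic, A. and S. Boyd (2009). "Cutting-set methods for robust convex optimization with pessimizing oracles." In: *Optimization Methods and Software* 24.3, pp. 381–406.
- Nesterov, Y. and A. Nemirovskii (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.
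- Oustry, A. and M. Cerulli (2025). "Convex semi-infinite programming algorithms with inexact separation oracles." In: *Optimization Letters* 19.3, pp. 437–462.
- Stanley, R. P. (2012). *Enumerative Combinatorics*. Vol. 1, 2nd ed. Cambridge University Press.
- Tholozan, N. (2017). "Volume entropy of Hilbert metrics and length spectrum of Hitchin representations into PSL(3,R)." In: *Duke Mathematical Journal* 166.
- Vernicos, C. (2013). "Asymptotic volume in Hilbert geometries." In: *Indiana University Mathematics Journal* 62.
- Vernicos, C. and C. Walsh (2021). "Flag-approximability of convex bodies and volume growth of Hilbert geometries." In: *Annales scientifiques de l'École normale supérieure* 54. Numbering as in arXiv:1809.09471.
- Zeng, B. and L. Zhao (2013). "Solving two-stage robust optimization problems using a column-and-constraint generation method." In: *Operations Research Letters* 41.5, pp. 457–461.
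- Zhang, S. and X. A. Sun (2022). "Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization." In: *Mathematical Programming* 196.
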